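# Exponentially many tilts between the facets of an integer covering polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** A valid inequality with one degree of freedom can be tilted in two opposite directions, each of which ends at a facet. We call the passage from one of these facets to the other an *elementary tilt*, and we ask how many elementary tilts are needed to connect two facets of a polytope with vertices in $\{0,\dots,K\}^n$. The corresponding distance between vertices is at most $nK$. We show that, for $n\geq3$ and $K$ at least a fixed power of $n$, the worst-case distance between facets is $K^{\Theta(n)}$. The lower bound holds for integer covering polytopes and for every way of choosing the tilts. Its proof places a stacked polytope with exponentially many vertices on a grid of polynomial side, by means of a random walk on lattices. For set covering polytopes, we deduce a bound exponential in a power of the number of elements when the tilts must keep the coefficients positive and constant on given classes of elements. The unrestricted case $K=1$ is left open.

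**Keywords:** Covering polytopes, facets, tilting, lattice polytopes, dual diameter

## 1 Introduction

Given positive integers $n$ and $K$, a set $X\subseteq\{0,\dots,K\}^n$ is *monotone* if $x\in X$ and $x\leq y\in\{0,\dots,K\}^n$ imply $y\in X$. We call its convex hull an *integer covering polytope*. Such a polytope is associated with every program

$$\min\{cx : Ax\geq b,\ x\in\{0,\dots,K\}^n\}$$

with $A\geq0$. The case $K=1$ gives the set covering polytopes.

The classical results on the facets of set covering polytopes concern small coefficients (Balas and Ng, 1989; Cornuéjols and Sassano, 1989; Sassano, 1989). For arbitrary coefficients, a general tool is *tilting*, which rotates a valid inequality around the face it induces (Chvátal et al., 2013). Lamothe et al. (2023) describe the possible rotations of a set covering inequality by a space of *tilting vectors*, whose dimension is the number of degrees of freedom. They prove that one tilt can reach any non-trivial facet containing the face. They also point out that the right tilting vector may be as hard to find as the facet itself.

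This difficulty disappears when there is a single degree of freedom. The tilting vector is then unique up to scaling, and its two signs lead to two adjacent facets. We call the passage between them an *elementary tilt*. It is the basic step of the gift-wrapping algorithm (Chand and Kapur, 1970), and it underlies the geometric rank of Padberg (2013). Every facet can be generated from a variable bound by elementary tilts. The question is whether a short sequence always exists.

For vertices instead of facets, the answer is positive. Any two vertices of a polytope with vertices in $\{0,\dots,K\}^n$ are joined by at most $nK$ edges (Naddef, 1989; Kleinschmidt and Onn, 1992; see also Del Pia and Michini, 2016). Black (2026) recently showed that exponential lengths appear if the path must be monotone or if the polyhedron is unbounded. Much less is known for facets. Matching polytopes have geometric rank at most one (Arulselvan and Karch, 2013), and lattice polygons give distances of order $K^{2/3}$ (Acketa and Žunić, 1995). We know of no earlier lower bound that is superpolynomial in $n$ and $K$.

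In this work, we show that the distance between facets can be a fixed power of the largest possible number of facets.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all integers $n\geq3$ and $K\geq n^C$.*

*(i) Some full-dimensional integer covering polytope in $[0,K]^n$ has a facet that is at least $K^{cn}$ elementary tilts away from every facet with a null coefficient, and in particular from every variable bound. This holds for all but a fraction $K^{-c}$ of its facets with positive coefficients.*

*(ii) Any two facets of a full-dimensional polytope with vertices in $\{0,\dots,K\}^n$ are at most $K^{2n}$ elementary tilts apart.*

The contributions of this paper are the following.

- We prove Theorem 1. It shows that the theorem of Kleinschmidt and Onn has no polynomial analogue for facets.
- We realize a family of stacked $n$-polytopes with $V$ vertices, $V$ exponential in $n$, on a grid of side $V^{O(1/n)}$. The embedding of Demaine and Schulz (2014) applies to all stacked polytopes, but its bound on the side exceeds $V$.
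- For general lattice polytopes, we obtain distances superpolynomial in $n$ already when $K$ is polylogarithmic in $n$.
- For set covering polytopes on $N$ elements, we obtain a lower bound $2^{N^{\Omega(1)}}$ for sequences of facets whose coefficients are positive and constant on given classes.

Section 2 fixes the notations, and Section 3 gives two upper bounds. Section 4 constructs stacked polytopes with distant facets, and Section 5 places them on a small grid. Section 6 derives the results on covering polytopes. Section 7 discusses what remains open.

## 2 Notations and preliminaries

Polytopes are full-dimensional unless they appear as faces. A *lattice polytope* has its vertices in $\mathbb Z^n$. Inequalities are written $\alpha x\geq\gamma$, and $\alpha>0$ means that all coefficients are positive. A *ridge* is a face of dimension $n-2$; it lies in exactly two facets. A supporting inequality that induces a face of dimension $d$ has $n-1-d$ *degrees of freedom*. For set covering, this number can be read from the tight covers.

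**Proposition 1** (Lamothe et al. (2023), Theorem 2). *Let $\alpha x\geq\gamma$, with $\alpha\geq0$ and $\gamma>0$, support a full-dimensional set covering polytope. Its number of degrees of freedom is the dimension of its space of tilting vectors, that is, of the vectors orthogonal to all covers satisfying it at equality.*

**Definition 1.** The *tilting graph* of a polytope has the facets as nodes. Two facets are adjacent, or differ by an *elementary tilt*, if they meet in a ridge. Equivalently, the sum of their inequalities has one degree of freedom.

This graph is also known as the dual graph or ridge graph. All distances between facets are taken in it.

For a lattice $\Lambda\subset\mathbb R^n$ of full rank, let $\Lambda^*=\{y: yx\in\mathbb Z\ \forall x\in\Lambda\}$. Let $\ell(\Lambda)$ be the Euclidean length of a shortest non-null vector, and let $\mu(\Lambda)$ be the largest distance from a point of $\mathbb R^n$ to $\Lambda$. The Voronoi region of $\Lambda$ has volume $\det\Lambda$ and radius $\mu(\Lambda)$, and its translates by $\Lambda$ tile $\mathbb R^n$. We use one result from the geometry of numbers.

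**Proposition 2** (Banaszczyk (1993)). *Every lattice $\Lambda\subset\mathbb R^n$ of full rank satisfies $\mu(\Lambda)\,\ell(\Lambda^*)\leq n/2$.*

## 3 Upper bounds for general lattice polytopes

The tilting graph is connected. Part (ii) of Theorem 1 therefore follows from a standard count of the facets.

**Proposition 3.** *A lattice polytope in $[0,K]^n$ has at most $2\,n!\,K^{n-1}$ facets. This is at most $K^{2n}$ when $K\geq n\geq2$.*

**Proof.** Each facet contains a lattice simplex of dimension $n-1$, so its area is at least $1/(n-1)!$. The total area is at most that of the cube, which is $2nK^{n-1}$. □

Distances are much shorter when the coefficients of all facets are small, so that large coefficients are necessary in Theorem 1. The proof adapts to the dual polytope the argument of Kitahara and Mizuno (2013).

**Proposition 4.** *Let $P$ be a lattice polytope in $[0,K]^n$ whose facets all have integer coefficients of absolute value at most $k$, and let $W=nkK$. Any two facets of $P$ are at distance $O(n^2W^2\log(nW))$.*

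**Proof.** Choose affinely independent vertices $b_0,\dots,b_n$ with $b_1,\dots,b_n$ on the target facet. Consider the affine functions $s$ that are non-negative on $P$ and satisfy $\sum_{i=0}^n s(b_i)=1$. They form an $n$-polytope whose vertices are the slack functions of the facets and whose graph is the tilting graph.

The positive values of a slack function at the vertices of $P$ are within a factor $W$ of each other. Hence they are at least $1/((n+1)W)$, and the slack function $s^*$ of the target is at most $W$.

Let $s\neq s^*$ be a slack function. Write $s^*-s=\sum_{j=1}^n\nu_j(s_j-s)$, where $\nu_j\geq0$ and the $s_j$ are neighbors of $s$. Evaluating at a vertex $v$ with $s(v)=0<s_j(v)$ gives $\nu_j\leq(n+1)W^2$.

The function $\varphi(s)=\sum_{i=1}^n s(b_i)$ is at most $1$ and vanishes only at $s^*$. By the bound on $\nu_j$, some neighbor satisfies
$$\varphi(s_j)\leq\Big(1-\frac1{n(n+1)W^2}\Big)\varphi(s).$$
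We repeat this step. The target is reached as soon as $\varphi<1/((n+1)W)$. □

## 4 Slowing down tilting by stacking

Stacking a vertex on every facet of a simplicial polytope roughly doubles the distances between facets. This is the familiar behavior of Sierpiński graphs (Klavžar and Milutinović, 1997). In this section we describe a variant that gains a factor $L$ every two rounds and leaves room for moving the new points. Throughout Sections 4 and 5, the integers $n\geq3$ and $L\geq2$ are fixed.

### 4.1 Cells and shells

**Definition 2.** A *cell* is an $n$-simplex $T$ with ordered vertices $v_0,\dots,v_n$. Its *apex* is $v_0$, its *base* is $\operatorname{conv}(v_1,\dots,v_n)$, and its *marked ridge* is $\operatorname{conv}(v_2,\dots,v_n)$.

We denote by $\|x-y\|_T$ the $\ell_1$ distance between the barycentric coordinates of $x$ and $y$ with respect to $T$. We identify a simplex with its set of vertices when no confusion arises.

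**Definition 3.** A *shell* of a polytope $P$ is a family of cells $T_F$, whose bases are distinct facets $F$ of $P$, such that the sets $T_F\setminus F$ are disjoint from $P$ and from each other, and $U=P\cup\bigcup_F T_F$ is convex.

Each set $T_F\setminus F$ is relatively open in $U$, since its complement is the union of $P$ and the other cells. A shell lets us modify the facets independently of one another.

**Lemma 1.** *Let $(T_F)$ be a shell of $P$, and let $D_F$ be convex sets with $F\subseteq D_F\subseteq T_F$. Then $P\cup\bigcup_F D_F$ is convex.*

**Proof.** Take $x$ and $y$ in this union, not in a common $D_F$. The segment $[x,y]$ lies in $U$. If $x\in D_F\setminus F$, let $x'$ be its first point outside $T_F\setminus F$. Then $x'\in F$ and $[x,x']\subseteq D_F$. If $x\in P$, let $x'=x$. Define $y'$ in the same way, starting from $y$. Then $[x',y']\subseteq P$, and the three segments cover $[x,y]$. □

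### 4.2 Refining a cell

Let $T$ be a cell, $u_0=v_1$ and $\rho=\{v_2,\dots,v_n\}$. We will choose points $u_1,\dots,u_L$ in $T$ and form the *cap* $D(T)=\operatorname{conv}(\rho\cup\{u_0,\dots,u_L\})$. Its *upper facets* will be
$$G_*=\rho\cup\{u_L\},\qquad G_{i,j}=(\rho\setminus\{v_j\})\cup\{u_{i-1},u_i\}\quad(1\leq i\leq L,\ 2\leq j\leq n).$$
There are $(n-1)L+1\leq nL$ of them.

For each upper facet $G$, we will also choose a point $a_G$ and form the *child* $T_G$, a cell with base $G$ and apex $a_G$. The vertex that follows the apex is $u_L$ for $G_*$ and $u_i$ for $G_{i,j}$. The remaining vertices are ordered by any fixed rule.

**Lemma 2.** *There are an integer $q\leq(nL)^{O(1)}$ and nominal positions of the points $u_i$ and $a_G$, given in barycentric coordinates, with the following property. Let $\eta=1/(16nq^4)$. If each of these points is within $\|\cdot\|_T$-distance $2\eta$ of its nominal position, then:*

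*(i) the points $u_1,\dots,u_L$ and $a_G$ are interior to $T$;*

*(ii) the facets of $D(T)$ are the base of $T$ and the upper facets;*

*(iii) the children form a shell of $D(T)$;*

*(iv) $\operatorname{vol}T_G/\operatorname{vol}T$ lies between $(1-\frac1{2n})\delta_G$ and $(1+\frac1{2n})\delta_G$, where $\delta_G\geq q^{-4}$ is its nominal value.*

**Proof.** *Sketch of the proof: we give explicit positions, and we observe that the required properties depend only on determinants of order at most four.*

**The cap:** let $b$ be the barycenter of $\rho$. For $x_i=i/(L+1)$, set
$$u_i=x_i(1-x_i)\,v_0+(1-x_i)\,v_1+x_i^2\,b .$$
The points $u_0,\dots,u_L,b$ lie in this order on a parabola in the plane through $v_0,v_1,b$. They thus form a convex polygon.

An affine function on $\mathbb R^n$ is determined by an affine function $s$ on this plane, together with any values on $\rho$ whose mean is $s(b)$. Take for $s$ the slack function of an edge of the polygon. For the two edges containing $b$, we put the value $0$ on $\rho$ and obtain the base and $G_*$. For the edge $u_{i-1}u_i$, we put $(n-1)s(b)$ on $v_j$ and $0$ on the rest of $\rho$, and obtain $G_{i,j}$.

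All these simplices are therefore facets. Each of their ridges lies in two of them, so the list is complete by connectivity of the tilting graph.

**The apexes:** let $g_G$ be the barycenter of $G$, and let $o$ be that of $\rho\cup\{u_0,u_1\}$, an interior point of $D(T)$. Set
$$a_G=g_G+\theta(g_G-o).$$
For all sufficiently small $\theta>0$, the point $a_G$ is interior to $T$, strictly beyond $G$, and strictly beneath the other facets of $D(T)$. Moreover, the convex hull $D^+(T)$ of the cap and the apexes is the simplicial polytope obtained by stacking on every upper facet.

**Sign conditions:** consider the barycentric coordinates of the new points. Consider also the determinants of the barycentric coordinates of the sets $S\cup\{x\}$, where $S$ is a facet of $D(T)$ or $D^+(T)$ and $x$ is a vertex of $D^+(T)$ outside $S$. For small $\theta>0$, all these quantities are non-null.

Any configuration with the same signs satisfies (i)–(iii). Indeed, the two polytopes then have the same lists of facets. Each $T_G\setminus G$ is beyond $G$ and beyond no other facet of $D(T)$, which gives disjointness. The union of the cap and the children is contained in $D^+(T)$ and has its boundary in that of $D^+(T)$, so it equals $D^+(T)$.

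Each of the determinants has at most four rows that are not unit vectors, and at most two rows that depend on $\theta$.

**Choice of $\theta$:** the coordinates of $u_i$, $g_G$ and $o$ are multiples of $1/q_0$, where $q_0=(n-1)n(n+1)(L+1)^2$. Each quantity above is thus a polynomial in $\theta$ of degree at most two. Its coefficients are multiples of $q_0^{-4}$, and by Hadamard's inequality their absolute values are at most $4$.

At $\theta=1/(10q_0^4)$, such a polynomial has the sign of its lowest non-null coefficient, which is its sign for small $\theta>0$. We fix this value of $\theta$. All nominal coordinates are then multiples of $1/q$, with $q=10q_0^5$, and each determinant has absolute value at least $q^{-4}$.

**Perturbation:** moving the points by at most $2\eta$ keeps their coordinates positive, so all rows keep $\ell_1$ norm one. By multilinearity and Hadamard's inequality, each determinant changes by at most $8\eta=q^{-4}/(2n)$. The signs are preserved. Finally, (iv) holds because the volume ratio is the absolute value of the determinant of $G\cup\{a_G\}$. □

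### 4.3 Distances after repeated refinement

We start from a cell $T^0$ with base $F_0$, which forms generation $0$. Generation $t+1$ consists of the children of the cells of generation $t$. The points of each cell may be placed in any way allowed by Lemma 2. Let $P_t$ be the union of the caps of generations $0,\dots,t-1$.

**Lemma 3.** *For $t\geq1$, the set $P_t$ is a simplicial polytope. Its facets are $F_0$ and the bases of the cells of generation $t$, and these cells form a shell of $P_t$.*

**Proof.** The case $t=1$ is Lemma 2. Assume the statement for $t$. Lemma 1, applied to the sets $D(T)$, shows that $P_{t+1}$ is convex. Applied to the sets $D^+(T)$, it shows that the union $U$ of $P_{t+1}$ and the new cells is convex. The disjointness conditions are inherited from the shell of $P_t$ and the shells of the caps.

The boundary of $P_{t+1}$ is the union of $F_0$ and the new bases. The simplex $F_0$ is a facet, because all other vertices are interior to $T^0$.

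It remains to show that two new bases cannot lie in the same supporting hyperplane. The part of $U$ strictly beyond such a hyperplane is convex. It is covered by the new cells with their bases removed, which are disjoint and relatively open in $U$. It therefore meets only one of them. □

**Lemma 4.** *Among the facets of $P_{2r+1}$ other than $F_0$, all but a fraction $3/(2L)$ are at distance greater than $L^r$ from $F_0$.*

**Proof.** For a facet $F\neq F_0$ of $P_t$, its *block of depth $d$* is the set of facets of $P_{t+d}$ that descend from $F$. Each ridge of $P_t$ remains a ridge of $P_{t+d}$. The edges of the tilting graph that leave the block correspond exactly to the $n$ ridges of $F$.

A *crossing* of the block is a simple path inside it, from the facet containing one ridge of $F$ to the facet containing another. A simple path that enters a block and leaves it again makes a crossing, since it cannot use the same ridge twice. Let $c_d$ be the least number of facets in a crossing of a block of depth $d$. Clearly $c_0=1$. We claim that $c_{d+2}\geq Lc_d$.

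The ridges of $F$ lie in the distinct upper facets $G_*,G_{1,2},\dots,G_{1,n}$ of the cap on $F$. By the ordering rule, each is the marked ridge of the corresponding child. A crossing of depth $d+2$ therefore begins with a crossing of depth $d+1$ that starts at a marked ridge.

In the cap of that child, the latter crossing goes from the block of $G_*$ to the block of some $G_{1,j}$. The upper facets adjacent to $G_*$ are the $G_{L,j}$, and the index $i$ changes by at most one between adjacent facets $G_{i,j}$. Hence the path crosses at least $L$ blocks of depth $d$. This proves the claim, and $c_{2r}\geq L^r$.

Exactly $n$ of the $(n-1)L+1$ upper facets of $P_1$ are adjacent to $F_0$. A simple path to $F_0$ from the block of any other upper facet must cross one of these $n$ blocks. Its length is thus greater than $c_{2r}$. All blocks of depth $2r$ have the same size, and $n/((n-1)L+1)\leq3/(2L)$. □

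## 5 Taking advantage of random lattices

The cells of Section 4 become exponentially thin, so rounding their vertices coordinate by coordinate would require an exponentially fine grid. However, a cell loses only a polynomial factor of its volume at each generation, while a grid of polynomial side has exponentially many points. A thin cell can still contain many of these points, provided that it is not thin along a short vector of the dual lattice.

We show that random choices avoid this event in all cells at once. The method is a discrete counterpart of averaging over the space of lattices (Siegel, 1945) and of the recurrence of random walks on that space (Eskin and Margulis, 2004). We use no result from these two works.

### 5.1 Wide cells

Let $T$ be a cell with vertices in a lattice $\Lambda$. The affine map sending $v_0,v_1,\dots,v_n$ to $0,e_1,\dots,e_n$ sends $\Lambda$ to a lattice $\sigma\supseteq\mathbb Z^n$, which we call the *type* of $T$. We write $m(T)=m(\sigma)$ for the index of $\mathbb Z^n$ in $\sigma$. Thus $\det\sigma=1/m(\sigma)$, and $\sigma^*$ is a sublattice of $\mathbb Z^n$ of index $m(\sigma)$. For fixed $\Lambda$, the number $m(T)$ is proportional to the volume of $T$.

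**Definition 4.** Let $w=128n^5q^8$. A type $\sigma$, or a cell of this type, is *wide* if $\ell(\sigma^*)\geq w$, and *narrow* otherwise.

In the coordinates above, $\|z\|_T\leq2\sqrt n\,\|z\|_2$. Suppose that $T$ is wide, and let $\Phi$ be the Voronoi region of its type, mapped back to the original space. Its translates by $\Lambda$ tile the space, and Proposition 2 gives
$$\|z\|_T\leq n^2/w\qquad\text{for all } z\in\Phi. \tag{1}$$

A *window* of $T$ is a $\|\cdot\|_T$-ball of radius $\eta$ around a nominal position. Let $\omega$ be its volume, measured in any $n$ of the $n+1$ barycentric coordinates. This number does not depend on the omitted coordinate.

**Lemma 5.** *Each window of a wide cell $T$ contains at least $\omega\,m(T)/4$ lattice points.*

**Proof.** We have $n^2/w\leq\eta/n$. By (1), the translates of $\Phi$ by the lattice points of the window cover the concentric ball of radius $(1-1/n)\eta$. In barycentric coordinates, this ball has volume $(1-1/n)^n\omega\geq\omega/4$, and each translate has volume $1/m(T)$. □

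We refine a wide cell by choosing each of the points $u_1,\dots,u_L$ and $a_G$ independently and uniformly among the lattice points of its window. The probability that the child $T_G$ has type $\sigma'$ depends only on the type $\sigma$ of $T$. We denote it by $p_G(\sigma,\sigma')$.

### 5.2 An almost invariant weight

The next lemma is the central step of the proof. It states that a refinement increases the weight $m^{-n}$ by at most a constant factor. It is essential that this factor is not exponential in $n$.

**Lemma 6.** *For every upper facet $G$ and every type $\sigma'$,*
$$\sum_{\sigma\text{ wide}}m(\sigma)^{-n}\,p_G(\sigma,\sigma')\ \leq\ 2^{14}\,m(\sigma')^{-n}.$$

**Proof.** *Sketch of the proof: we count the possible parents of a given child by a volume, and the Jacobian in this volume cancels the change of weight.*

Fix a cell $T'$ of type $\sigma'$ in a lattice $\Lambda$, and write $m'=m(\sigma')$ and $\delta=\delta_G$. Call *parent* a cell $T$ with vertices in $\Lambda$ whose child $T_G$ equals $T'$ for some choice of points in its windows.

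The child has $k\in\{2,3\}$ new vertices, where $k$ depends only on $G$. Its other $n+1-k\geq1$ vertices are shared with $T$. A parent is therefore determined by its $k$ *missing* vertices.

Consider a type $\sigma$ and a choice of the $k$ new vertices that produces a child of type $\sigma'$. The affine map sending this child to $T'$ produces a parent, from which both $\sigma$ and the choice can be recovered. By Lemma 5, the sum in the statement is thus at most
$$\sum_{T\text{ wide parent}}\ (4/\omega)^k\,m(T)^{-n-k}. \tag{2}$$
We may assume that a wide parent $T_1$ exists.

**Comparison of norms:** let $T$ be any parent, and let $S$ be the stochastic matrix whose rows are the barycentric coordinates of the vertices of $T'$ in $T$. Its cofactors have absolute value at most one, and $|\det S|\geq q^{-4}/2$. Hence the rows of $S^{-1}$ have $\ell_1$ norm at most $4nq^4$, and
$$\|z\|_T\leq\|z\|_{T'}\leq4nq^4\|z\|_T .$$
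Let $\Phi$ be the region associated with $T_1$ in (1). For every parent $T$ and every $z\in\Phi$, we obtain
$$\|z\|_T\leq4nq^4\|z\|_{T_1}\leq\frac{4n^3q^4}{w}=\frac{\eta}{2n}.$$

**From parents to a volume:** let $\Omega\subset(\mathbb R^n)^k$ be the set of real positions of the missing vertices for which $T$ is a cell and the new vertices of $T'$ are within $\|\cdot\|_T$-distance $(1+1/n)\eta$ of their nominal positions.

Move each missing vertex of a parent by a vector of $\Phi$. Barycentric coordinates are then multiplied on the right by $(I+E)^{-1}$, where the rows of $E$ have $\ell_1$ norm at most $\eta/(2n)$. The coordinates of a point of the parent change by at most $\eta/n$ in $\ell_1$ norm. The translates of $\Phi^k$ by the parents therefore lie in $\Omega$. Their interiors are disjoint, so there are at most $\operatorname{vol}\Omega/(\det\Lambda)^k$ parents.

**Volume of $\Omega$:** choose coordinates in which one shared vertex is the origin, the new vertices are $e_1,\dots,e_k$, and the other shared vertices are $e_{k+1},\dots,e_n$. Then $\det\Lambda=1/m'$.

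Write the barycentric coordinates in $T$ of the new vertices as a $k\times n$ matrix $(A\ \ B)$, omitting the coordinate of the origin. The $k\times k$ block $A$ corresponds to the missing vertices. If $Y$ has the missing vertices as rows, then $(I\ \ 0)=AY+(0\ \ B)$, that is,
$$Y=(A^{-1}\ \ -A^{-1}B).$$
Inversion of a $k\times k$ matrix has Jacobian $|\det A|^{-2k}$. Each of the $n-k$ columns of $B$ contributes a factor $|\det A|^{-1}$. The map $(A,B)\mapsto Y$ thus has Jacobian $|\det A|^{-n-k}$.

The matrix $(A\ \ B)$ ranges over a product of $k$ balls, each of volume $(1+1/n)^n\omega\leq e\omega$. On this product Lemma 2(iv) applies, and $|\det A|=\operatorname{vol}T'/\operatorname{vol}T$. The number of parents is therefore at most
$$(e\,\omega\,m')^k\Big(\big(1-\tfrac1{2n}\big)\delta\Big)^{-n-k}.$$

**Conclusion:** by Lemma 2(iv), every parent satisfies $m(T)\geq m'/((1+\frac1{2n})\delta)$. Hence (2) is at most
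$$(4e)^k\Big(\frac{2n+1}{2n-1}\Big)^{n+k}(m')^{-n}\leq(4e)^3e^{12/5}\,(m')^{-n}\leq2^{14}(m')^{-n}.\qquad\square$$

### 5.3 Counting narrow types

We now show that the narrow types of large index carry little weight.

**Lemma 7.** *For every real $J>0$, the sum of $m(\sigma)^{-n}$ over the narrow types with $m(\sigma)\geq J$ is at most $3w(4w)^n/J$.*

**Proof.** By the Hermite normal form, the number of sublattices of $\mathbb Z^d$ of index at most $x$ is
$$\sum_{h_1\cdots h_d\leq x}h_2h_3^2\cdots h_d^{d-1}\ \leq\ x^d\,\zeta(2)\zeta(3)\cdots\zeta(d)\ \leq\ 3x^d .$$
The first inequality is obtained by bounding the sum of $h_d^{d-1}$ over $h_d$ by $(x/(h_1\cdots h_{d-1}))^d$.

Fix a non-null $y\in\mathbb Z^n$ of length less than $w$. After a unimodular change of coordinates, $y=ge_n$ with $1\leq g<w$. A sublattice of index at most $x$ that contains $y$ is determined by three data:

- its intersection $h\mathbb Ze_n$ with the last axis, where $h$ divides $g$;
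- its projection on $\mathbb Z^{n-1}$, which has index at most $x/h$;
- a homomorphism from this projection to $\mathbb Z/h\mathbb Z$.

The number of these sublattices is at most $\sum_{h\mid g}3(x/h)^{n-1}h^{n-1}\leq3wx^{n-1}$.

There are at most $(2w)^n$ choices of $y$. Hence at most $3w(2w)^nx^{n-1}$ narrow types have index at most $x$. Those with index in $[2^iJ,2^{i+1}J)$ contribute at most $3w(2w)^n2^{n-1-i}/J$ to the sum. Adding over $i\geq0$ proves the lemma. □

### 5.4 Embedding in a small grid

We can now combine the previous lemmas.

**Theorem 2.** *There is an absolute integer constant $C_0$ with the following property. For all $n\geq3$, $L\geq2$ and $K\geq(nL)^{C_0}$, there is a simplicial polytope $P$ with vertices in $\{1,\dots,K-1\}^n$ and a facet $F_0$ such that:*

*(i) the facets other than $F_0$ are exactly those with positive coefficients;*

*(ii) all but a fraction $3/(2L)$ of these facets are at distance greater than $L^n$ from $F_0$.*

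**Proof.** Set $H=16w^2(2^{15}q^4nL)^2$ and $M=H^n$. Note that $H\leq(nL)^{O(1)}$.

**The initial lattice:** choose $m$ uniformly in $\{M+1,\dots,2M\}$, and then $g$ uniformly in $\{0,\dots,m-1\}^{n-1}$. Let
$$\Lambda=\mathbb Z^n+\mathbb Z\cdot\tfrac1m(g,1),\qquad T^0=(0,e_1,\dots,e_n).$$
The type of $T^0$ is $\Lambda$, which has index $m$. Distinct pairs $(m,g)$ give distinct lattices. Each of them has probability $1/(Mm^{n-1})\leq2m^{-n}$.

**All cells are wide:** we refine at random every wide cell of generations $0,\dots,2n$, and we do not refine narrow cells. Fix one of the at most $(nL)^t$ positions in generation $t$. By Lemma 6 and induction on $t$, the probability that this cell is created and has type $\sigma$ is at most
$$2\cdot2^{14t}\,m(\sigma)^{-n}.$$
By Lemma 2(iv), its index is at least $M/(2q^4)^t$. By Lemma 7, the probability that some cell of generation at most $2n$ is narrow is therefore at most
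$$\sum_{t=0}^{2n}\frac{6w(4w)^n(2^{15}q^4nL)^t}{H^n}\ \leq\ \frac{6w(2n+1)}{(4w)^n}\ <\ \frac12 .$$

**The lattice has no short vector:** let $\varepsilon=1/(12H)$. A non-null vector of $\Lambda$ of length at most $\varepsilon$ has last coordinate $j/m$, with $0<|j|\leq\varepsilon m$. Its other coordinates are congruent to $jg_i/m$ modulo $1$.

Given $m$ and $j$, these residues are independent and uniform on a subgroup of $\mathbb R/\mathbb Z$ of spacing $\gcd(j,m)/m\leq\varepsilon$. Each is within $\varepsilon$ of zero with probability at most $3\varepsilon$. A short vector thus exists with probability at most $2M(3\varepsilon)^n=2\cdot4^{-n}<1/2$.

We fix an outcome in which neither failure occurs. Then $P_{2n+1}$ is defined, its vertices lie in $\Lambda\cap T^0$, and $\mu(\Lambda^*)\leq6nH$ by Proposition 2.

**Integer coordinates:** let $R=100n^3H$ and $Z_0=I-\mathbb 1\mathbb 1^\top/(2n)$. The inverse $Z_0^{-1}=I+\mathbb 1\mathbb 1^\top/n$ has entries at least $1/n$ and row sums $2$.

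Round each row of $RZ_0$ to a nearest vector of $\Lambda^*$. This gives a matrix $Z=R(Z_0+E)$, where $\|E\|\leq6n^2H/R=0.06/n$ in the maximum row sum norm. Hence $Z$ is invertible and
$$\|(Z_0+E)^{-1}-Z_0^{-1}\|\leq\frac{4\|E\|}{1-2\|E\|}<\frac1n .$$
All entries of $Z^{-1}$ are therefore positive. Moreover, $Z\Lambda\subseteq\mathbb Z^n$, and the entries of $Z$ are less than $2R$ in absolute value. The polytope
$$P=ZP_{2n+1}+2R\,\mathbb 1$$
has its vertices in $\{1,\dots,4R-1\}^n$. We choose $C_0$ so that $4R\leq(nL)^{C_0}$. Property (ii) is Lemma 4.

**Signs of the coefficients:** let $s$ be the slack function of a facet of $P_{2n+1}$ other than $F_0$. It is non-negative at $e_1,\dots,e_n$, and it vanishes at an interior point of $T^0$. Since $s\neq0$, this forces $s(0)<0$. Its coefficients $s(e_i)-s(0)$ are thus positive. The slack function $1-\sum_ix_i$ of $F_0$ has negative coefficients. The change of coordinates multiplies these coefficient vectors by the positive matrix $Z^{-1}$, which proves (i). □

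## 6 Consequences for covering polytopes

### 6.1 Integer covering polytopes

Let $P$ be given by Theorem 2. Let $X$ be the set of points of $\{0,\dots,K\}^n$ that are coordinatewise at least some vertex of $P$. This set is monotone, and we put $Q=\operatorname{conv}X$. For $\alpha>0$, the minimizers of $\alpha x$ over $X$ are the minimizing vertices of $P$. The polytopes $P$ and $Q$ therefore have the same faces in positive directions.

**Proof of Theorem 1.** Part (ii) is Proposition 3. For part (i), let $C=2C_0$ and $L=\lfloor K^{1/C}\rfloor\geq n$. Then $(nL)^{C_0}\leq K$, so Theorem 2 applies.

The facets of $Q$ with positive coefficients are the facets of $P$ other than $F_0$. A ridge lies in only two facets. Hence a path in the tilting graph of $Q$ can leave this family only through a ridge of $F_0$, and until then it is a path in the tilting graph of $P$.

By Theorem 2(ii), all but a fraction $3/(2L)$ of the facets of the family are at distance greater than $L^n$ from every facet outside it. Since $L\geq3$, we have $L\geq K^{1/(2C)}$ and $3/(2L)\leq L^{-1/2}$. The theorem follows with $c=1/(4C)$. □

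### 6.2 Variables with a small range

If the covering property is not required, a much smaller range already rules out a polynomial bound.

**Corollary 1.** *For every $n\geq5$, there is a lattice polytope in $[0,K]^n$, with $K=(\log n)^{O(1)}$, that has two facets at distance $n^{\Omega(\log\log n)}$.*

**Proof.** Apply Theorem 2 in dimension $d=\lceil\log_2n\rceil$ with $L=d$. After a dilation by $d+1$, the polytope $P$ has an interior lattice point $z$.

The bipyramid with equator $P\times\{1\}$ and apexes $(z,0)$ and $(z,2)$ has the interior lattice point $(z,1)$. Its tilting graph is the Cartesian product of that of $P$ with an edge, so the diameter does not decrease. Taking $n-d$ successive bipyramids gives diameter at least $d^d$ with $K=(d+1)d^{2C_0}$. □

### 6.3 Set covering inequalities that are constant on classes

Building on Sassano (1989), Lamothe et al. (2023, Section 6.2) observe that a tilting vector has equal entries on two elements that can be exchanged in a tight cover. This observation transfers our construction to set covering, for the inequalities that treat interchangeable elements alike.

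**Corollary 2.** *For every $n\geq3$, there is a set covering instance whose $n^{O(1)}$ elements are partitioned into $n$ classes, with the following property. The facets whose coefficients are positive and constant on each class induce a connected subgraph of the tilting graph, and this subgraph has diameter at least $2^n$.*

**Proof.** Take $P$ and $X$ as in Section 6.1, with $L=2$ and $K=(2n)^{C_0}$. Create $n$ classes of $K$ elements. Declare a set of elements to be a cover if the vector of its cardinalities in the classes belongs to $X$.

This family is closed under taking supersets. It is therefore the family of covers of the instance whose subsets are the complements of the maximal non-covers. The vertices of $P$ have coordinates at most $K-1$, so removing one element from the ground set leaves a cover. Hence the set covering polytope is full-dimensional.

Let $\alpha x\geq\gamma$ support $P$, with $\alpha>0$. Then $\gamma>0$. Giving the coefficient $\alpha_i$ to every element of class $i$ defines a supporting inequality of the set covering polytope. Its tight covers are the sets whose vector of cardinalities is a tight vertex of $P$.

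The coordinates of such a vertex lie strictly between $0$ and $K$. Any two elements of a class can thus be exchanged in some tight cover, and every tilting vector is constant on the classes. The tilting vectors therefore correspond to the vectors of $\mathbb R^n$ orthogonal to the tight vertices of $P$. Since $\gamma>0$, Proposition 1 shows that the two inequalities have the same number of degrees of freedom.

Facets thus correspond to facets. Applying the same statement to the sum of two facets, adjacent facets correspond to adjacent facets. The subgraph in question is therefore the tilting graph of $P$ with the node $F_0$ removed. It is connected, because the graph of the dual polytope is 2-connected. By Theorem 2(ii), one of its nodes is at distance at least $2^n$ from the neighbors of $F_0$. □

## 7 Concluding remarks

Bounding the range of the variables bounds the distances between the vertices of an integer hull. We have shown that it gives no comparable bound for the facets. Once $K\geq n^C$, the worst case is $K^{\Theta(n)}$, even for covering polytopes. A procedure that moves from facet to facet by elementary tilts can then need exponentially many steps, whatever rule and optimization oracle it uses.

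Our polytopes are obtained by a probabilistic argument, and they have exponentially many vertices and facets. They do not contradict the polynomial Hirsch conjecture. Nor do they bound the geometric rank of Padberg (2013), which is measured from the facets of minimal formulations.

Two questions remain open. The first is the case of constant $K$, and above all $K=1$: Corollary 2 does not exclude shortcuts through facets that are not constant on the classes or that have null coefficients. The second is whether exponential distances persist when each step may tilt an inequality with a fixed number $f\geq2$ of degrees of freedom.

## References

Dragan Acketa and Joviša Žunić. On the maximal number of edges of convex digital polygons included into an $m\times m$-grid. Journal of Combinatorial Theory, Series A, 69:358–368, 1995.

Ashwin Arulselvan and Daniel Karch. A proof for Padberg's conjecture on rank of matching polytope. arXiv:1309.1347, 2013.

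Egon Balas and Shu Ming Ng. On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. Mathematical Programming, 43:57–69, 1989.

Wojciech Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Mathematische Annalen, 296:625–635, 1993.

Alexander E. Black. Monotone diameters of lattice polytopes. arXiv:2609.08647, 2026.

Donald R. Chand and Sham S. Kapur. An algorithm for convex polytopes. Journal of the ACM, 17:78–86, 1970.

Vašek Chvátal, William Cook, and Daniel Espinoza. Local cuts for mixed-integer programming. Mathematical Programming Computation, 5:171–200, 2013.

Gérard Cornuéjols and Antonio Sassano. On the 0, 1 facets of the set covering polytope. Mathematical Programming, 43:45–55, 1989.

Alberto Del Pia and Carla Michini. On the diameter of lattice polytopes. Discrete & Computational Geometry, 55:681–687, 2016.

Erik D. Demaine and André Schulz. Embedding stacked polytopes on a polynomial-size grid. arXiv:1403.7980, 2014.

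Alex Eskin and Gregory Margulis. Recurrence properties of random walks on finite volume homogeneous manifolds. In Random Walks and Geometry, pages 431–444. de Gruyter, 2004.

Tomonari Kitahara and Shinji Mizuno. A bound for the number of different basic solutions generated by the simplex method. Mathematical Programming, 137:579–586, 2013.

Sandi Klavžar and Uroš Milutinović. Graphs $S(n,k)$ and a variant of the Tower of Hanoi problem. Czechoslovak Mathematical Journal, 47:95–104, 1997.

Peter Kleinschmidt and Shmuel Onn. On the diameter of convex polytopes. Discrete Mathematics, 102:75–77, 1992.

François Lamothe, Claudio Contardo, and Matthieu Gruson. Tilted inequalities and facets of the set covering polytope: a theoretical analysis. Technical report G–2023–10, Les Cahiers du GERAD, 2023.

Denis Naddef. The Hirsch conjecture is true for (0,1)-polytopes. Mathematical Programming, 45:109–110, 1989.

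Manfred Padberg. The rank of (mixed-) integer polyhedra. Mathematical Programming, 137:593–599, 2013.

Antonio Sassano. On the facial structure of the set covering polytope. Mathematical Programming, 44:181–202, 1989.

Carl Ludwig Siegel. A mean value theorem in geometry of numbers. Annals of Mathematics, 46:340–347, 1945.
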